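# Error Feedback with Polyak Projections: Optimal Rates for Every Hölder Exponent without Knowing the Compression Level

Claude

*Autonomous unpublished manuscript*

## Abstract

With an $\alpha$-contractive compressor and the Polyak stepsize, the error feedback method EF21-P has error $\mathcal O(1/\sqrt{\alpha K})$ after $K$ rounds on Lipschitz convex problems, and $\mathcal O(1/(\alpha K))$ on smooth ones. Its stepsize needs both $\alpha$ and the optimal value. We obtain faster rates from the optimal value alone, for all Hölder exponents $\eta\in[0,1]$ of the subgradient at once. In the protocol of EF21-P, where all workers query a common point, our rate is $\mathcal O((\alpha K)^{-(1+3\eta)/2})$. Our main result lets each worker query a point of its own, still once per round. With compression in both directions, the rate becomes

$$\mathcal O\big(K^{-(1+3\eta)/2}+(\alpha K)^{-(1+\eta)}\big),$$

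plus an exponentially decaying heterogeneity term. Thus, for every $\eta<1$, the leading term does not depend on the compressor. A bound on the distance to a minimizer can replace the optimal value as the input. We prove matching lower bounds for zero-respecting methods in both protocols.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where worker $i$ can evaluate $f_i(x)$ and a subgradient $g_i(x)$. The workers exchange compressed vectors with a server.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex.*

**Assumption 2.** *The minimum $f_\star$ of $f$ is attained at a point $x_\star$.*

We place the common starting point at the origin. Throughout, $R>0$ satisfies $R\ge\|x_\star\|$.

### 1.1 Error feedback

Error feedback (Seide et al., 2014) carries the part of a message lost to compression into later messages. In EF21-P (Gruntkowska et al., 2023), the server holds $x_k$, the workers hold a copy $w_k$, and

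$$x_{k+1}=x_k-\gamma_kg(w_k),\qquad w_{k+1}=w_k+\mathcal C_k(x_{k+1}-w_k),\qquad g:=\tfrac1n\textstyle\sum_ig_i.$$

Our starting point is Theorem 3 of *Error Feedback for Smooth and Nonsmooth Convex Optimization with Constant, Decreasing and Polyak Stepsizes*, cited below as [EFP]. It uses $\gamma_k=(f(w_k)-f_\star)/(B\|g(w_k)\|^2)$, where the best admissible $B$ is of order $1/\alpha$. The expected error is at most $GR\sqrt{B/K}$ for $G$-Lipschitz $f$, and at most $2LBR^2/K$ for $L$-smooth $f$.

### 1.2 Nonsmooth and weakly smooth optimization

The nonsmooth rate $1/\sqrt{\alpha K}$ was later obtained for several workers with downlink compression (Sokolov & Richtárik, 2024), uplink compression (Islamov et al., 2025), and both (Yang et al., 2026). The last two papers regard it as optimal. Accelerated methods exist for smooth problems, but they are tuned using $L$ and $\alpha$. We know of no optimal rate under compression between these two regimes.

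This leaves a question: *what does compression cost at each level of smoothness, and can one method attain that cost without knowing the smoothness or the compressor?*

### 1.3 Contributions

**Optimal rates in the protocol of EF21-P.** Theorem 1 uses the assumptions of [EFP] and removes $\alpha$ from the stepsize. It keeps the nonsmooth rate, improves the smooth rate from $(\alpha K)^{-1}$ to $(\alpha K)^{-2}$, and covers all exponents in between.

**Compression is a lower-order cost for every $\eta<1$.** Theorem 2 attains $K^{-(1+3\eta)/2}+(\alpha K)^{-(1+\eta)}$ with private query points and bidirectional compression. The method knows none of $L,\eta,\alpha$, and it loses no logarithmic factor.

**Matching lower bounds.** Theorem 3 shows that both rates are optimal for zero-respecting methods. In particular, no stepsize rule for EF21-P attains the rate of Theorem 2 when $\eta<1$.

| Result | Exponent | Error for $L=R=1$ | Needs |
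|---|---|---|---|
| [EFP], Polyak stepsize | $0$; $1$ | $(\alpha K)^{-1/2}$; $(\alpha K)^{-1}$ | $f_\star,\alpha$ |
| Islamov et al. (2025), Yang et al. (2026) | $0$ | $(\alpha K)^{-1/2}$ | $L,R,\alpha$ |
| Gao et al. (2025) | $1$ | $\alpha^{-4}K^{-2}$ | $L,\alpha$ |
| He et al. (2023) | $1$ | $(\alpha K)^{-2}$ times logarithms | $L,\alpha$ |
| **Theorem 1** | all | $(\alpha K)^{-(1+3\eta)/2}$ | $f_\star$ |
| **Theorem 2** | all | $K^{-(1+3\eta)/2}+(\alpha K)^{-(1+\eta)}$ | $f_\star$ or $R$ |

Table 1: Rates with exact local subgradients. The last row uses private queries and omits the exponentially decaying term of (5).

### 1.4 Notations

Superscripts index nodes, and node $0$ is the server. For $v=(v^1,\dots,v^n)$, let $\|v\|_n^2=\frac1n\sum_i\|v^i\|^2$. Sums over $i$ run from $1$ to $n$. On $\mathcal H=(\mathbb R^d)^{n+1}$ we use an inner product and a disagreement form:

$$\langle u,v\rangle=\langle u^0,v^0\rangle+\frac1n\sum_i\langle u^i,v^i\rangle,\qquad [u,v]=\frac1n\sum_i\langle u^i-u^0,v^i-v^0\rangle .$$

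The seminorm $|u|=[u,u]^{1/2}$ satisfies $|u|\le\sqrt2\|u\|$. We write $\tau_k=2/(k+1)$. The letters $c,C,C_1$ denote positive absolute constants.

## 2 Related work

**Polyak stepsizes and level methods.** A Polyak step is a projection onto a halfspace that contains $x_\star$. Lan (2015) showed that accelerated level methods are optimal for all Hölder exponents without compression. Deng et al. (2024) gave a Polyak-type version for known $f_\star$. Lemma 2 below is their estimate, and our bisection on the level follows Lan. The halfspace that summarizes earlier projections goes back to Haugazeau (1968).

**Compression.** Repeated compression of a residual is used by Huang et al. (2022) and He et al. (2023), and Yang et al. (2026) overlap it with computation. These papers choose the number of repetitions from $\alpha$. We also borrow public copies from Koloskova et al. (2019) and gradient shifts from Mishchenko et al. (2019). Tyurin & Richtárik (2023) accelerate EF21-P on smooth problems, using known parameters and occasional uncompressed broadcasts.

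**Local computation.** For Lipschitz problems with exact messages and known constants, Scaman et al. (2018) and Lan et al. (2020) show that communication affects only a lower-order term. Theorem 2 establishes this effect for every $\eta<1$, with unknown smoothness and unknown biased compressors. In place of their tuned primal–dual coupling, we use two hyperplanes that contain no parameter. One of them steers a running sum, in the spirit of Blackwell (1956).

**Lower bounds.** Islamov et al. (2025) state an $\Omega(1/\sqrt{\alpha K})$ bound for zero-respecting methods. Their hard instance gives all workers the same function, which a worker with private queries could minimize alone. We therefore read it as a bound for methods whose query points advance only through compressed messages. Corollary 1 shows that it does not extend to our private-query protocol. Our lower bounds adapt the smoothing of Guzmán & Nemirovski (2015), the split chain of Arjevani & Shamir (2015), and the progress argument of Huang et al. (2022).

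## 3 Polyak projections for error feedback

In one **round**, each worker calls its oracle at most once and sends one compressed vector. The server then broadcasts one compressed vector. Each message may also carry $\mathcal O(1)$ exact scalars; the distributed Polyak stepsize already needs one, the local function value. We distinguish two protocols.

- **Shared queries.** As in EF21-P, the uplink is exact, and all workers query one point in the span of the vectors broadcast so far.
- **Private queries.** Both directions are compressed, and each worker chooses its own query point.

**Assumption 3.** *There are $L>0$ and $\eta\in[0,1]$ such that, for all $u,v\in(\mathbb R^d)^n$,*

$$\big\|\big(g_i(u^i)-g_i(v^i)\big)_i\big\|_n\le L\|u-v\|_n^\eta .$$

By Jensen's inequality, this holds if every $g_i$ is $\eta$-Hölder with constant $L$. For $n=1$ it is the assumption of [EFP].

**Assumption 4.** *There is $\alpha\in(0,1]$ such that every compressor call satisfies $\mathrm E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$, conditionally on the past.*

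Calls made simultaneously by different workers may be dependent.

**Transmission.** Suppose a sender holds a fixed target $u$, and both ends hold a copy $\hat u$. A *step* is the EF21-P update $\hat u\leftarrow\hat u+\mathcal C(u-\hat u)$. The sender withholds the message if it would increase $\|u-\hat u\|$. For $u\in\mathcal H$, all nodes take a step on their own components in the same round.

The routine $\mathrm{Halve}(u;\hat u)$ takes one step per round, and at least one step in total. It returns the copy as soon as $\|u-\hat u\|$ is at most half its initial value. This test uses only scalars.

### 3.1 Shared queries

**Algorithm 1.** Input: $f_\star$. Set $x_0=p_0=w_0=z_0=0$. For $k=1,2,\dots$:

1. Query $y_k=(1-\tau_k)z_{k-1}+\tau_kw_{k-1}$, and let $s_k=g(y_k)$.
2. Set $x_k=x_{k-1}-\gamma_ks_k$, where $\gamma_k=\max\{0,\,f(y_k)-f_\star+\langle s_k,x_{k-1}-y_k\rangle\}/\|s_k\|^2$.
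3. Broadcast $p_k=\mathrm{Halve}(x_k;p_{k-1})$, then $\hat s_k=\mathrm{Halve}(s_k;0)$, and the scalar $\beta_k=\langle s_k,x_k-p_k\rangle/\langle s_k,\hat s_k\rangle$.
4. Set $w_k=p_k+\beta_k\hat s_k$ and $z_k=(1-\tau_k)z_{k-1}+\tau_kw_k$.

If $s_k=0$, we take $\gamma_k=\beta_k=0$. The correction in line 4 makes the error $w_k-x_k$ orthogonal to $s_k$. The workers' copy therefore lies in the Polyak halfspace, although it is only a coarse copy of $x_k$.

### 3.2 Private queries

Let $h=(h^1,\dots,h^n)$ be shifts, with $h^i$ known to worker $i$ and to the server. Define on $\mathcal H$

$$\Phi(u)=\frac1n\sum_i\big(f_i(u^i)-\langle h^i,u^i-u^0\rangle\big).$$

Then $\Phi(x,\dots,x)=f(x)$. A subgradient is given by $\Phi'(u)^0=\frac1n\sum_ih^i$ and $\Phi'(u)^i=g_i(u^i)-h^i$. By Assumption 3, $\Phi'$ is $\eta$-Hölder with constant $L$.

**Algorithm 2.** Input: a length $T$, a level $\ell$, shifts $h$, and optionally $R$. Set $x_0=z_0=S_0=p_1=q_1=0\in\mathcal H$ and $t_0=0$. For blocks $j=1,2,\dots$:

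1. Set the anchor $c_j=x_{t_{j-1}}$.
2. Starting in round $t_{j-1}+1$, run $p_{j+1}=\mathrm{Halve}(c_j;p_j)$ and then $\hat q_j=\mathrm{Halve}(S_{t_{j-1}};q_j)$. Let $t_j$ be the round in which the second call ends.
3. Meanwhile, in each round $k=t_{j-1}+1,\dots,t_j$:
   - Set $y_k=(1-\tau_k)z_{k-1}+\tau_kx_{k-1}$. Worker $i$ queries $y_k^i$.
   - Let $x_k$ be the projection of $c_j$ onto the set $X_k$ of all $u\in\mathcal H$ satisfying
     $$\Phi(y_k)+\langle\Phi'(y_k),u-y_k\rangle\le\ell, \tag{2}$$
     $$\langle x_{k-1}-c_j,\,u-x_{k-1}\rangle\ge0, \tag{3}$$
     $$[p_j,u]=[q_j,u]=0. \tag{4}$$
   - If $R$ is given, stop and **reject** when $X_k=\emptyset$, or $\|x_k\|^2>8R^2$, or $\sum_{l<j}\|c_{l+1}-c_l\|^2+\|x_k-c_j\|^2>2R^2$.
   - Set $z_k=(1-\tau_k)z_{k-1}+\tau_kx_k$ and $S_k=S_{k-1}+kx_k$. If $k=T$, stop, **accept** and return $z_T$.
4. Set $q_{j+1}=\hat q_j+b_jp_j$, where $b_j=\sum_{k=t_{j-1}+1}^{t_j}k$.

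**The projection needs only scalars.** The functional $[p,\cdot\,]$ has the normal vector with components $p^i-p^0$ at worker $i$ and $-\frac1n\sum_i(p^i-p^0)$ at the server. For $p\in\{p_j,q_j\}$, worker $i$ knows $p^i$ and $p^0$, and the server knows all components. Hence every node knows its own component of the four normals in (2)–(4).

The vector $x_k-c_j$ is a linear combination of these normals. Its coefficients and the rejection tests are determined by the Gram matrix of the normals and $c_j$, together with the constraint values at $c_j$. Each of these numbers is a server term plus an average of worker terms. The server collects them, solves a quadratic program in four variables, and broadcasts the coefficients.

An outer loop chooses the level and the shifts.

**Algorithm 3.** Input: a budget of $K$ rounds, and either $f_\star$ or $R$.

1. The workers transmit $g_i(0)$ for $\lceil K/2\rceil$ steps, starting from zero copies. Call the resulting copies $h_0$, and let $\xi_0=\|h_0-(g_i(0))_i\|_n$.
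2. Set $w=0$. Set $\underline f=f_\star$ if it is given, and otherwise $\underline f=f(0)-R\big(\|\frac1n\sum_ih_0^i\|+\xi_0\big)$.
3. For $T=1,2,4,\dots$ with $T\le K/128$, run the following *trial* eight times.
   - The workers transmit $g_i(w)$ for $T$ steps, starting from the copies $h_0$. Call the result $h$.
   - Run Algorithm 2 with $T$, $h$ and $\ell=(f(w)+\underline f)/2$, passing $R$ if it is given.
   - If it rejects, set $\underline f=\ell$.
   - If it accepts, the server transmits $z_T^0$ for $T$ steps from a zero copy, which gives $w'$. One more round evaluates $f(w')$. If $f(w')<f(w)$, set $w=w'$.
4. Return $w$.

A trial takes at most $4T$ rounds. If any trial is run, all trials together take at most $K/2-32$ rounds, so the budget is respected.

## 4 Analysis for convex, deterministic optimization

The analysis rests on three lemmas, proved in Appendix B. The first is the only place where Assumption 4 is used.

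**Lemma 1 (Transmission).** *Steps never increase the error. After $T$ steps, the expected squared error is at most $e^{-\alpha T}$ times the initial one. At any time during a call of $\mathrm{Halve}$, the conditional expectation of the number of remaining steps is at most $4/\alpha$.*

**Lemma 2 (Acceleration; after Lan, 2015, and Deng et al., 2024).** *Let $\phi$ be convex on a Euclidean space, with a subgradient map $\phi'$ that is $\eta$-Hölder with constant $L$. Given $v_0,\dots,v_T$, set $z_0=v_0$ and*

$$y_k=(1-\tau_k)z_{k-1}+\tau_kv_{k-1},\qquad z_k=(1-\tau_k)z_{k-1}+\tau_kv_k .$$

*Suppose that $\phi(y_k)+\langle\phi'(y_k),v_k-y_k\rangle\le\ell$ for $1\le k\le T$, and that $\sum_{k=1}^T\|v_k-v_{k-1}\|^2\le D^2$. Then*

$$\phi(z_T)\le\ell+L(2D)^{1+\eta}\,T^{-(1+3\eta)/2}.$$

The next lemma is the key step.

**Lemma 3 (Optimization and agreement).** *Let Assumptions 1–4 hold, and run Algorithm 2 with $R\ge\|x_\star\|$ and any $T,\ell,h$.*

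1. *If $\ell\ge f_\star$, the run accepts. In this case, omitting the input $R$ does not change the run.*
2. *On acceptance, $\|z_T\|\le\sqrt8R$ and $\Phi(z_T)\le\ell+L(\sqrt8R)^{1+\eta}T^{-(1+3\eta)/2}$.*
3. *$\mathrm E\big[|z_T|^2\,\mathbf 1_{\rm accept}\big]\le\big(576R/(\alpha T)\big)^2$.*

Part 2 does not involve the compressor, and part 3 does not involve the smoothness. This separation is why the method has no parameter to balance between the two.

## 5 Theorems for shared and private queries

The proofs are in Appendix C.

### 5.1 Shared queries

**Theorem 1 (Accelerated Polyak stepsize).** *Let Assumptions 1–4 hold for the single function $f$, that is, with $n=1$. Let $N$ be the number of iterations that Algorithm 1 completes in $K\ge1$ rounds. Then*

$$\mathrm E[f(z_N)-f_\star]\le\frac{C\,LR^{1+\eta}}{(\alpha K)^{(1+3\eta)/2}}.$$

Algorithm 1 uses only $f$ and $g$. It therefore runs with any number of workers, under no assumption on the individual $f_i$.

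### 5.2 Private queries

Since $0\in\partial f(x_\star)$, there are $g_\star^i\in\partial f_i(x_\star)$ with $\sum_ig_\star^i=0$. Fix such a choice and let $\zeta=\|g_\star\|_n$.

**Theorem 2 (Main result).** *Let Assumptions 1–4 hold. For every $K\ge1$ and either choice of input, Algorithm 3 maintains $\underline f\le f_\star$, and its output satisfies*

$$\mathrm E[f(w)-f_\star]\le\mathrm E[f(w)-\underline f]\le C\,LR^{1+\eta}\left(\frac1{K^{(1+3\eta)/2}}+\frac1{(\alpha K)^{1+\eta}}\right)+42\,\zeta Re^{-\alpha K/4}. \tag{5}$$

The bound holds at once for all valid triples $(\eta,L,\alpha)$. When $f_\star$ is the input, it also holds for all $R\ge\|x_\star\|$. Restarting with budgets $1,2,4,\dots$ removes the input $K$ and changes only absolute constants.

The last term of (5) vanishes when the $f_i$ share a minimizer, since we may then take $g_\star=0$. It is absorbed by the second term when $\zeta=\mathcal O(LR^\eta)$, which covers $G$-Lipschitz functions with $\eta=0$ and $L=2G$. For arbitrary $\zeta$, it is absorbed once $\alpha K\ge8\log(1+\zeta/(LR^\eta))$.

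For $\eta<1$, the first term dominates the second when $K\ge\alpha^{-2(1+\eta)/(1-\eta)}$. That term is the optimal rate without compression. With one worker this effect is unsurprising, since the worker can solve the problem locally. The content of the theorem is that it persists when the workers hold different functions.

In the Lipschitz case, the outer loop is unnecessary.

**Corollary 1 (Nonsmooth case).** *Let Assumptions 1, 2 and 4 hold, let $f_i$ be $G_i$-Lipschitz, and set $G^2=\frac1n\sum_iG_i^2$. Run Algorithm 2 indefinitely, with $\ell=f_\star$, $h=0$ and no input $R$. Then, for every $K\ge1$,*

$$\mathrm E[f(z_K^0)-f_\star]\le\frac{6GR}{\sqrt K}+\frac{576\,GR}{\alpha K}.$$

The round complexity thus drops from $\mathcal O(G^2R^2/(\alpha\varepsilon^2))$ to $\mathcal O(G^2R^2/\varepsilon^2+GR/(\alpha\varepsilon))$.

## 6 Lower bounds

A node *knows* a coordinate if that coordinate is nonzero in a subgradient it has computed or in a vector it has received. A possibly randomized method is **zero-respecting** if its query points, its compressor inputs and the server's output $\hat x$ are supported on coordinates known to the node that forms them. Scalars may be exchanged freely. This class contains Algorithms 1–3, and EF21-P with any stepsize rule.

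**Theorem 3 (Optimality).** *Fix $\eta\in[0,1]$, $L,R>0$, $\alpha\in(0,1]$ and $K\ge1$. In each case below, there are a dimension $d$, functions and compressors that satisfy Assumptions 1–4, with $\|x_\star\|\le R$, $\zeta=0$ and an exact uplink, such that the bound holds for every zero-respecting method after $K$ rounds.*

1. *(**Shared queries**, any $n\ge1$.)*
$$\mathrm E[f(\hat x)-f_\star]\ge c\,LR^{1+\eta}(1+\alpha K)^{-(1+3\eta)/2}.$$
2. *(**Private queries**, any $n\ge2$.)*
$$\mathrm E[f(\hat x)-f_\star]\ge c\,LR^{1+\eta}\big(K^{-(1+3\eta)/2}+(1+\alpha K)^{-(1+\eta)}\big).$$

The proof is in Appendix D. For $\alpha K\ge1$, these bounds match Theorem 1 and the polynomial terms of Theorem 2. For $\alpha K<1$, the starting point already matches them, by (9) below.

## 7 Conclusion

We determined the optimal rates of zero-respecting compressed methods for every Hölder exponent, with shared and with private queries. Polyak-type projections attain both rates without knowledge of the smoothness or of the compression level.

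**Future works.** Our absolute constants are large, and we make no claim about practical performance. Theorem 2 uses the Hölder constant of the local functions, which can exceed that of $f$, and we have not shown that its $\zeta$ term is necessary. Stochastic subgradients and quantized scalar messages are not covered.

## A Basic facts and inequalities

If $\phi$ is convex and $\phi'$ is $\eta$-Hölder with constant $L$, then

$$\phi(v)-\phi(u)-\langle\phi'(u),v-u\rangle\le\langle\phi'(v)-\phi'(u),v-u\rangle\le L\|v-u\|^{1+\eta}. \tag{6}$$

For finite nonnegative sequences, the triangle inequality in $\ell_2$ gives

$$a_1=0,\quad a_{j+1}\le\tfrac12a_j+r_j\quad\Longrightarrow\quad\|a\|_2\le2\|r\|_2. \tag{7}$$

Let $\sigma(x)=\|(g_i(x))_i-g_\star\|_n$. Then

$$s\,\sigma(x)\le f(x)-f_\star+Ls^{1+\eta}\qquad\text{for all }s\ge0. \tag{8}$$

Indeed, the function $\frac1n\sum_i\big(f_i(u^i)-f_i(x_\star)-\langle g_\star^i,u^i-x_\star\rangle\big)$ is nonnegative. At $(x,\dots,x)$ it equals $f(x)-f_\star$ and has a subgradient of norm $\sigma(x)$. Applying (6) to a step of length $s$ against this subgradient gives (8).

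Finally, $f(0)-f_\star\le R\|g(0)\|\le R\sigma(0)$. Using this in (8) with $s=2R$ yields

$$\|g(0)\|\le\sigma(0)\le4LR^\eta,\qquad f(0)-f_\star\le4LR^{1+\eta}. \tag{9}$$

## B Proofs of the lemmas

### B.1 Proof of Lemma 1

Let $Z$ and $Z'$ be the squared errors before and after a step. Withholding harmful messages gives $Z'\le Z$, and Assumption 4 gives $\mathrm E[Z'\mid\text{past}]\le(1-\alpha)Z$. In $\mathcal H$, both follow by summing over the nodes. This proves the first two claims.

Let $Z_0$ be the initial squared error in a call of Halve. If $Z_0=0$, the call takes one step. Otherwise $Z>Z_0/4$ before every remaining step, so each such step lowers $Z$ by at least $\alpha Z_0/4$ in conditional expectation. The total decrease is at most $Z_0$. Hence the expected number of remaining steps is at most $4/\alpha$. ∎

### B.2 Proof of Lemma 2

The linearization of $\phi$ at $y_k$ is at most $\phi(z_{k-1})$ at $z_{k-1}$, and at most $\ell$ at $v_k$. Since $z_k-y_k=\tau_k(v_k-v_{k-1})$, inequality (6) gives

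$$\phi(z_k)-\ell\le(1-\tau_k)(\phi(z_{k-1})-\ell)+L\tau_k^{1+\eta}\|v_k-v_{k-1}\|^{1+\eta}.$$

Let $A_k=k(k+1)/2$. Then $A_k(1-\tau_k)=A_{k-1}$ and $A_k\tau_k^{1+\eta}=k\tau_k^\eta\le2^\eta T^{1-\eta}$. Multiply by $A_k$, sum over $k$, and apply Hölder's inequality:

$$A_T(\phi(z_T)-\ell)\le2^\eta LT^{1-\eta}\cdot T^{(1-\eta)/2}D^{1+\eta}.$$

Dividing by $A_T\ge T^2/2$ finishes the proof. ∎

### B.3 Proof of Lemma 3

**Step 1: Part 1.** Let $\ell\ge f_\star$ and $u_\star=(x_\star,\dots,x_\star)$, so that $\|u_\star\|^2\le2R^2$. We show by induction that $u_\star\in X_k$.

Constraint (2) holds because $\Phi(u_\star)=f_\star\le\ell$, and (4) holds because all components of $u_\star$ agree. Constraint (3) is vacuous in the first round of a block. In later rounds, it is the optimality condition of the projection $x_{k-1}$, tested at $u_\star\in X_{k-1}$.

Consequently $\|x_k-u_\star\|^2\le\|c_j-u_\star\|^2-\|x_k-c_j\|^2$. Telescoping over blocks gives

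$$\|x_k-u_\star\|^2+\sum_{l<j}\|c_{l+1}-c_l\|^2+\|x_k-c_j\|^2\le2R^2 .$$

In particular $\|x_k\|\le\sqrt8R$, so no rejection test fires.

**Step 2: Part 2.** Now let $\ell$ be arbitrary. Let $T'\le T$ be the number of rounds that pass the tests. Let $I_1,\dots,I_J$ be the nonempty intersections of the blocks with $\{1,\dots,T'\}$. Write $k_j=\max I_j$ and $\delta_j=\|x_{k_j}-c_j\|$. The test in round $T'$ gives

$$\sum_j\delta_j^2\le2R^2. \tag{10}$$

For $k\in I_j$, constraint (3) at $u=x_k$ gives

$$\|x_k-x_{k-1}\|^2\le\|x_k-c_j\|^2-\|x_{k-1}-c_j\|^2. \tag{11}$$

Hence $\sum_{k\le T'}\|x_k-x_{k-1}\|^2\le2R^2$. On acceptance, Lemma 2 applies to $\Phi$ with $v_k=x_k$ and $D=\sqrt2R$. Moreover, $z_T=S_T/A_T$ is a convex combination of $x_1,\dots,x_T$, so $\|z_T\|\le\sqrt8R$.

**Step 3: Bound the error of the copies $p_j$.** Let $a_j=\|c_j-p_j\|$. Then $a_1=0$, and for $j<J$,

$$a_{j+1}\le\|c_{j+1}-c_j\|+\|c_j-p_{j+1}\|\le\delta_j+\tfrac12a_j.$$

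For $k\in I_j$, define

$$\psi_k=a_j+\|x_k-c_j\|,\qquad P_k=\sum_{l\in I_j,\ l\le k}\psi_l,\qquad V_j=P_{k_j}.$$

We have $\|x_k-p_j\|\le\psi_k$. By (11), $\psi_k$ is nondecreasing within each block, and clearly so is $P_k$. By (7) and (10),

$$\sum_j\psi_{k_j}^2=\sum_j(a_j+\delta_j)^2\le9\sum_j\delta_j^2\le18R^2. \tag{12}$$

**Step 4: Bound $|S_{T'}|$ on every sample path.** Write $b_j=\sum_{k\in I_j}k$, which agrees with the algorithm for $j<J$. Then

$$\|S_{k_j}-S_{t_{j-1}}-b_jp_j\|=\Big\|\sum_{k\in I_j}k(x_k-p_j)\Big\|\le TV_j. \tag{13}$$

Let $e_j=\|S_{t_{j-1}}-q_j\|$, so that $e_1=0$. Since $q_{j+1}=\hat q_j+b_jp_j$ and $\|S_{t_{j-1}}-\hat q_j\|\le e_j/2$, inequality (13) gives $e_{j+1}\le\frac12e_j+TV_j$. By (7), $\|e\|_2\le2T\|V\|_2$.

Put $m_j=q_j+b_jp_j$. By (4), $[m_j,x_k]=0$ for all $k\in I_j$, so $[m_j,S_{k_j}-S_{t_{j-1}}]=0$. Therefore

$$|S_{k_j}|^2-|S_{t_{j-1}}|^2=|S_{k_j}-m_j|^2-|S_{t_{j-1}}-m_j|^2\le2\|S_{k_j}-m_j\|^2\le2(e_j+TV_j)^2 .$$

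Summing over $j$ yields

$$|S_{T'}|^2\le18\,T^2\sum_jV_j^2. \tag{14}$$

**Step 5: Average over the block lengths.** The length of a block may be correlated with the motion of $x_k$ inside it. We handle this by charging each increment to the time that remains in its block.

Let $\mathcal F_k$ be the history before the compressor calls of round $k$. The event $\{k\le T'\}$, the block containing $k$, and $x_k,\psi_k,P_k$ are all determined by $\mathcal F_k$. For $k\in I_j$, let $U_k=k_j-k+1$. A block consists of two calls of Halve, and stopping can only shorten it. Lemma 1 therefore gives $\mathrm E[U_k\mid\mathcal F_k]\le8/\alpha$ on $\{k\le T'\}$.

Let $Y_k$ stand for either $\psi_k^2$ or $P_k^2$. Define $Y'_k=Y_k$ in the first round of a block, $Y_k'=Y_k-Y_{k-1}$ in its other rounds, and $Y_k'=0$ for $k>T'$. Each $Y_k'$ is nonnegative and $\mathcal F_k$-measurable, so

$$\mathrm E\sum_{k\le T'}Y_k=\mathrm E\sum_{k\le T'}Y_k'U_k\le\frac8\alpha\,\mathrm E\sum_{k\le T'}Y_k'=\frac8\alpha\,\mathrm E\sum_jY_{k_j}. \tag{15}$$

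Let $Q=\mathrm E\sum_jV_j^2$, which is at most $18T^2R^2$ by (12) and hence finite. Expanding the square gives $V_j^2\le2\sum_{k\in I_j}\psi_kP_k$. By Cauchy–Schwarz, (15) and (12),

$$Q\le2\Big(\mathrm E\sum_{k\le T'}\psi_k^2\Big)^{1/2}\Big(\mathrm E\sum_{k\le T'}P_k^2\Big)^{1/2}\le\frac{16}\alpha\sqrt{18R^2\,Q}.$$

Thus $Q\le18\cdot256R^2/\alpha^2$, and (14) gives $\mathrm E|S_{T'}|^2\le(288TR/\alpha)^2$. On acceptance, $T'=T$ and $|z_T|\le2|S_T|/T^2$. This proves part 3. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 1

**Step 1: Bound the error after $k$ iterations.** The point $x_k$ is the projection of $x_{k-1}$ onto

$$H_k=\{x:f(y_k)+\langle s_k,x-y_k\rangle\le f_\star\},$$

and $x_\star\in H_k$. Hence the numbers $\delta_k=\|x_k-x_{k-1}\|$ satisfy $\sum_k\delta_k^2\le R^2$. The errors $e_k=\|x_k-p_k\|$ satisfy $e_0=0$ and $e_k\le\frac12(e_{k-1}+\delta_k)$. By (7), $\sum_ke_k^2\le R^2$.

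Since $\|\hat s_k-s_k\|\le\frac12\|s_k\|$, we have

$$2\langle s_k,\hat s_k\rangle\ge\|\hat s_k\|^2+\tfrac34\|s_k\|^2\ge\sqrt3\,\|s_k\|\|\hat s_k\|.$$

So $\beta_k$ is well defined, $\|\beta_k\hat s_k\|\le2e_k/\sqrt3$, and $\|w_k-x_k\|\le2.2\,e_k$. It follows that $\sum_k\|w_k-w_{k-1}\|^2\le(5.4R)^2$.

The choice of $\beta_k$ gives $\langle s_k,w_k-x_k\rangle=0$, so $w_k\in H_k$. Lemma 2 with $v_k=w_k$, together with (9) for $k=0$, now gives

$$f(z_k)-f_\star\le484\,LR^{1+\eta}(k+1)^{-(1+3\eta)/2}\qquad\text{for all }k\ge0. \tag{16}$$

**Step 2: Count the iterations.** Split the rounds into $J=\lfloor K/\lceil16/\alpha\rceil\rfloor$ full windows of length $\lceil16/\alpha\rceil$. Then $J+1\ge\alpha K/17$. By Lemma 1 and Markov's inequality, each window contains the end of an iteration with conditional probability at least $1/2$. Hence $N$ stochastically dominates $X\sim\mathrm{Bin}(J,1/2)$, and

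$$\mathrm E\frac1{(N+1)^2}\le\mathrm E\frac2{(X+1)(X+2)}\le\frac8{(J+1)(J+2)}\le\Big(\frac{49}{\alpha K}\Big)^2.$$

Since $(1+3\eta)/2\le2$, Jensen's inequality and (16) finish the proof. ∎

### C.2 Proof of Theorem 2

Write $\mathcal E(T)=LR^{1+\eta}\big(T^{-(1+3\eta)/2}+(\alpha T)^{-(1+\eta)}\big)$ and $\Delta=f(w)-\underline f$. If $f_\star$ is the input, every level is at least $f_\star$. By Lemma 3(1), we may then analyze Algorithm 2 as if $R$ had been passed to it.

**Step 1: Validity of $\underline f$ and the initial gap.** We have $\|\frac1n\sum_ih_0^i-g(0)\|\le\xi_0$ and $f_\star\ge f(0)-R\|g(0)\|$. So $\underline f\le f_\star$ initially. By Lemma 3(1), a rejection implies $\ell<f_\star$, so this inequality persists. By (9), the initial gap is at most $4LR^{1+\eta}+2R\xi_0$.

**Step 2: Distances in one trial.** In Steps 2 and 3, expectations are conditional on the history before the trial. On acceptance, write $z=z_T$ and $r=|z|+\|w'-z^0\|$. On rejection, set $r=0$.

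Lemmas 1 and 3 give $|z|\le4R$ and $\|w'-z^0\|\le\|z^0\|\le3R$. Thus $r\le7R$, and every $w$ held by the algorithm has $\|w\|\le6R$. The same lemmas give

$$(\mathrm E\,r^2)^{1/2}\le\frac{576R}{\alpha T}+3Re^{-\alpha T/2}\le\frac{579R}{\alpha T}. \tag{17}$$

Let $\xi=\|h-(g_i(w))_i\|_n$. By Assumption 3, the transmission that produces $h$ starts with error at most $\xi_0+6LR^\eta$. Since $e^{-t/2}\le3t^{-(1+\eta)}$ for $t>0$, Lemma 1 gives

$$\mathrm E\,\xi\le\xi_0+18LR^\eta(\alpha T)^{-(1+\eta)}. \tag{18}$$

**Step 3: One trial contracts the gap.** Let $\Delta^+$ be the gap after the trial. On rejection, $\Delta^+=\Delta/2$. On acceptance, $\Delta^+\le\Delta':=f(w')-\underline f$. Convexity and $\sum_ig_\star^i=0$ give

$$f(w')-\Phi(z)\le\frac1n\sum_i\Big(\langle g_i(w')-g_\star^i,\,w'-z^i\rangle+\langle h^i-g_\star^i,\,z^i-z^0\rangle\Big)\le\big(\sigma(w')+\sigma(w)+\xi\big)r .$$

By (8) with $s=7r$, every $x$ satisfies $\sigma(x)r\le\frac17(f(x)-\underline f)+7Lr^{1+\eta}$. Combining this with Lemma 3(2) and $\ell-\underline f=\Delta/2$, we obtain

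$$\Delta'\le\frac\Delta2+\frac{\Delta+\Delta'}7+8LR^{1+\eta}T^{-(1+3\eta)/2}+14Lr^{1+\eta}+7R\xi .$$

Solving for $\Delta'$ shows that, in both outcomes,

$$\Delta^+\le\frac34\Delta+\frac76\Big(8LR^{1+\eta}T^{-(1+3\eta)/2}+14Lr^{1+\eta}+7R\xi\Big).$$

Now use $\mathrm E\,r^{1+\eta}\le(\mathrm E\,r^2)^{(1+\eta)/2}$, (17) and (18). For an absolute constant $C_1\ge1$,

$$\mathrm E\,\Delta^+\le\tfrac34\Delta+C_1\mathcal E(T)+9R\xi_0. \tag{19}$$

**Step 4: Combine the trials.** Let $\bar\Delta(T)$ be the unconditional expected gap after the eight trials of length $T$, and let $\bar\Delta(1/2)$ be the expected initial gap. Since $(3/4)^8<1/8$, inequality (19) gives

$$\bar\Delta(T)\le\tfrac18\bar\Delta(T/2)+4C_1\mathcal E(T)+36R\,\mathrm E\xi_0 .$$

We have $\mathcal E(T/2)\le4\mathcal E(T)$. Induction from Step 1 therefore yields

$$\bar\Delta(T)\le8C_1\mathcal E(T)+42R\,\mathrm E\xi_0 .$$

The last length $T$, taken to be $1/2$ if no trial is run, exceeds $K/256$. Hence $\mathcal E(T)\le256^2\mathcal E(K)$. Finally, Lemma 1 and (9) give $\mathrm E\xi_0\le e^{-\alpha K/4}(\zeta+4LR^\eta)$, and $e^{-t/4}\le9t^{-(1+\eta)}$ for $t>0$. This proves (5). ∎

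### C.3 Proof of Corollary 1

Assumption 3 holds with $\eta=0$ and $L=2G$. With $h=0$, Cauchy–Schwarz gives $f(z_K^0)\le\Phi(z_K)+G|z_K|$. The iterates of Algorithm 2 do not depend on $T$, so Lemma 3 applies with $T=K$. The claim follows because $2\sqrt8\le6$. ∎

## D Proof of Theorem 3

In this appendix, subscripts of vectors denote coordinates, and $E_m$ is the span of the first $m$ coordinate vectors. The uplink is exact. Independently in each round, the downlink compressor returns its input with probability $\alpha$ (a *success*), and returns $0$ otherwise. It satisfies Assumption 4. By Markov's inequality, with probability at least $1/2$ there are at most $M=\lfloor2\alpha K\rfloor$ successes.

**Step 1: A smoothed maximum.** For a dimension $d$, let $a=R/\sqrt d$, $\lambda=a/(4d)$ and $\theta_j=a-2\lambda j$. Define

$$\phi(x)=\max\Big\{0,\max_{j\le d}(\theta_j-x_j)\Big\},\qquad\phi_\lambda(x)=\min_v\Big\{\phi(v)+\frac{\|v-x\|^2}{2\lambda}\Big\},$$

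and give every worker $f_i=\frac12L\lambda^\eta\phi_\lambda$.

Since $\phi$ is convex and $1$-Lipschitz, its Moreau envelope has the following standard properties. The gradient $\nabla\phi_\lambda$ has norm at most $1$ and is $1/\lambda$-Lipschitz. We have $\phi-\lambda/2\le\phi_\lambda\le\phi$. Also, $\nabla\phi_\lambda(x)\in\partial\phi(v)$ for a point $v$ with $\|v-x\|\le\lambda$.

As $\min\{2,t\}\le2t^\eta$, Assumption 3 holds. The point $\theta$ is a common minimizer, with $\|\theta\|\le R$ and $f_\star=0$. If $x_d=0$, then $\phi_\lambda(x)\ge a/2-\lambda/2\ge a/4$, so

$$f(x)\ge\tfrac1{32}LR^{1+\eta}d^{-(1+3\eta)/2}. \tag{20}$$

Let $x\in E_m$ and $j\ge m+2$. Then $|v_j-v_{m+1}|\le\sqrt2\lambda<\theta_{m+1}-\theta_j$, so piece $j$ is inactive at $v$. Hence $\nabla f(x)\in E_{m+1}$.

**Step 2: Shared queries.** By induction on the number $m$ of successes so far, all broadcast vectors and query points lie in $E_m$, and all subgradients lie in $E_{m+1}$. Take $d=M+2\le2(1+\alpha K)$. With probability at least $1/2$ we have $\hat x_d=0$, and (20) proves part 1.

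**Step 3: Private queries, first term.** On the same instance, all subgradients and messages lie in $E_k$ after $k$ rounds. Take $d=K+1$. Then $\hat x_d=0$, and (20) gives the bound $cLR^{1+\eta}K^{-(1+3\eta)/2}$.

**Step 4: Private queries, second term.** Take $d=M+2$ and $a=R/\sqrt d$. With the convention $x_0=a$, define

$$\rho_{\rm odd}(x)^2=\sum_{1\le j\le d,\ j\text{ odd}}(x_j-x_{j-1})^2,\qquad\rho_{\rm even}(x)^2=\sum_{1\le j\le d,\ j\text{ even}}(x_j-x_{j-1})^2 .$$

Odd-numbered workers receive $\frac L{12}\rho_{\rm odd}^{1+\eta}$, and even-numbered workers receive $\frac L{12}\rho_{\rm even}^{1+\eta}$. Each group contains at least a third of the workers.

Each $\rho$ is the norm of an affine map whose linear part has norm at most $\sqrt2$. The map $v\mapsto\|v\|^{\eta-1}v$, set to $0$ at $0$, is $\eta$-Hölder with constant at most $3$. So the chain-rule subgradients satisfy Assumption 3. The point $(a,\dots,a)$ has norm $R$ and is a common minimizer, with $f_\star=0$.

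If $x_d=0$, the $d$ differences sum to $-a$, so $\rho_{\rm odd}^2+\rho_{\rm even}^2\ge a^2/d=R^2/d^2$. Hence

$$f(x)\ge\tfrac1{72}L(R/d)^{1+\eta}. \tag{21}$$

The oracle of worker $i$ maps $E_l$ into itself whenever $l$ has the parity of $i$. By induction, after $m\le M$ successes the broadcast vectors lie in $E_m$, and the vectors of worker $i$ lie in $E_l$ for the $l\in\{m,m+1\}$ with the parity of $i$. The server's vectors therefore lie in $E_{m+1}$. With probability at least $1/2$ we have $\hat x_d=0$, and (21) gives the bound $cLR^{1+\eta}(1+\alpha K)^{-(1+\eta)}$.

Choosing the instance from Step 3 or Step 4 with the larger bound proves part 2. ∎
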